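# Third-Order Finite Key Limits for One-Way Information Reconciliation with Quantum Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum key distribution, the syndrome sent during information reconciliation is subtracted from the key. For a memoryless source with classical side information and a fixed error probability, Tomamichel, Martinez-Mateo, Pacher and Elkouss located its minimal length within a window of width $\log n$. We determine this length up to $O(1)$ for every memoryless source with a finite key alphabet. The side information may be an arbitrary classical variable together with a quantum system of finite or countably infinite dimension. The third-order term is $-\frac12\log n$ unless the source is singular, in which case it vanishes. We also prove a one-shot result: for every finite-dimensional classical-quantum state, the meta-converse is tight up to a universal additive constant on average over the error probability. We do not determine the constant term of the expansion.

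## I. Introduction

A quantum key distribution (QKD) protocol leaves Alice with a raw key $X^n$ and Bob with correlated side information. In one-way *information reconciliation* (IR), Alice publishes a syndrome from which Bob recovers $X^n$. Security proofs usually subtract the full length of this syndrome from the key, so its minimal length at finite $n$ is a natural benchmark.

Tomamichel, Martinez-Mateo, Pacher and Elkouss [1] studied this quantity when Bob has already measured his signals. If Bob can store the signals until the syndrome arrives, his side information is quantum and he may measure it collectively. This is the most general form of one-way IR. For optical signals with thermal noise, Bob's system is infinite-dimensional.

We ask for the minimal syndrome length in this generality, with an error that stays bounded as $n$ grows. Sec. II gives the answer for memoryless sources with a finite key alphabet and a fixed error probability, and compares it with earlier work. Sec. III collects notation and tools, Sec. IV contains the proofs, and Sec. V lists what remains open.

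## II. Fundamental Limits for One-Way Reconciliation

Alice's symbol lies in a finite set $\mathcal X$. Bob holds an arbitrary random variable $Y$ and a quantum system with a separable Hilbert space. A *source* is a family of positive trace-class operators $\rho_x=\rho_x(Y)$, measurable in $Y$, such that $\sigma:=\sum_x\rho_x$ has unit trace. Thus $\rho_x(y)$ is Bob's conditional state multiplied by $\Pr[X=x|Y=y]$. The setting of [1] is that of a one-dimensional quantum system.

Given $n$ independent copies, Alice sends a syndrome from a set $\mathcal M$. Bob obtains $\hat X^n$ by a measurement that may depend on the syndrome and on $Y^n$. Let $M^*(n,\varepsilon)$ be the least $|\mathcal M|$ for which $\Pr[\hat X^n\ne X^n]\le\varepsilon$ is possible.

Logarithms are natural, and $\Phi$ is the standard normal distribution function. We write $H$ and $V$ for the conditional entropy and its variance. In finite dimension,
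$$H=\mathbb E\sum_x\operatorname{tr}\rho_x(\log\sigma-\log\rho_x),\qquad V=\mathbb E\sum_x\operatorname{tr}\rho_x(\log\sigma-\log\rho_x)^2-H^2 .$$
Sec. III gives the general definition and shows that both are always finite.

For classical side information, Theorem 1 of [1] places
$$\log M^*(n,\varepsilon)-nH-\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)$$
between $-\frac12\log n-O(1)$ and $\frac12\log n+O(1)$. Hayashi [2] lowered the upper bound to $O(1)$. For discrete classical sources satisfying a nondegeneracy condition, the value $-\frac12\log n+O(1)$ follows from the work of Chen, Effros and Kostina [3].

For finite-dimensional quantum side information, the first-order term is due to Devetak and Winter [4]. The second-order term, with remainder $O(\log n)$, is due to Tomamichel and Hayashi [5]. The third-order term of quantum hypothesis testing has recently been found [6], [7], but this does not close the gap. For instance, by (9) below, Cheng's one-shot achievability bound [8] cannot produce a negative logarithmic term when $V>0$.

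We call a source *singular* if, almost surely, eigenvectors of $\rho_x$ and $\rho_{x'}$ belonging to different nonzero eigenvalues are orthogonal, for all $x,x'$. Equivalently,
$$\rho_x=KJ_x\quad\text{for all }x, \tag{1}$$
where $K\ge0$ and the $J_x$ are projectors commuting with $K$. A classical source is singular when each posterior distribution of $X$ is uniform on its support.

**Theorem 1.** *For every source as above and every fixed $0<\varepsilon<1$,*
$$\log M^*(n,\varepsilon)=nH+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)-\kappa\log n+O(1),$$
*where $\kappa=0$ if the source is singular and $\kappa=\frac12$ otherwise. The lower bound also holds with shared entanglement. It also holds with unlimited classical feedback, if Alice's messages range over fixed alphabets whose product is $\mathcal M$.*

The new content concerns quantum side information. The closest earlier result is by Baghali Khanian, Hayashi, Leung, Salek and Smith [9]. They obtain logarithmic terms with $O(1)$ remainder for channel coding and joint source-channel coding over classical-quantum channels with finite-dimensional outputs. Condition (1) is their singularity condition, which extends that of Altuğ and Wagner [10], applied here to states weighted by their probabilities.

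In [9] the encoder chooses the channel input, whereas in IR the source imposes it. This changes the classification. Every pure-state channel is singular, but a source of two nonorthogonal pure states with unequal probabilities is not. Theorem 1 also needs no bound on dimension or energy.

Our decoder gives a second result, which does not assume a memoryless source. Let $p^*(M)$ be the optimal success probability for a single use of a source with $M$ syndromes. The meta-converse (compare [11]) bounds it by
$$S(m):=\max\Big\{\sum_x\operatorname{tr}\rho_xT_x\ :\ 0\le T_x\le1,\ \sum_xT_x\le m\Big\}$$
at $m=M$. Let $M^*(\varepsilon)$ and $M_S(\varepsilon)$ be the least positive integers at which $p^*$ and $S$, respectively, reach $1-\varepsilon$.

**Theorem 2.** *There are universal constants $C_1,C_2$ such that, for every finite-dimensional source with trivial $Y$ and every integer $M\ge1$,*
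$$0\le S(M)-p^*(M)\le C_1\sum_{k\ge1}2^{-k/2}\big[S(M)-S(2^{-k}M)\big].$$
*Consequently,*
$$0\le\int_0^1\big[\log M^*(\varepsilon)-\log M_S(\varepsilon)\big]\,d\varepsilon\le C_2 .$$

A finite $Y$ can be absorbed into the quantum system, and the single use may be a whole block with arbitrary correlations. Barman and Fawzi [12] rounded the corresponding linear program for classical channels. One-shot quantum bounds in terms of hypothesis testing [5], [8] instead change the error by some $\delta$ and pay a term of order $\log(1/\delta)$.

Two examples illustrate Theorem 1.

### A. Binary Variable QKD

Let $X$ be a uniform bit and let Bob store a depolarized qubit,
$$\rho_x=\tfrac12\big[(1-2Q)|\psi_x\rangle\langle\psi_x|+Q\,\mathbb 1\big],\qquad r:=|\langle\psi_0|\psi_1\rangle|<1 .$$
For $r=0$ this is the binary-binary distribution of [1]. Let $h$ be the binary entropy, $v(t)=t(1-t)\log^2\frac{t}{1-t}$, and $q=\frac12[1+(1-2Q)r]$.

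**Corollary 3.** *For $0<Q<\frac12$, Theorem 1 holds with $\kappa=\frac12$ and*
$$H=\log2+h(Q)-h(q),\qquad V=v(Q)+v(q)-2rQ(1-Q)\log\tfrac{1-Q}{Q}\log\tfrac q{1-q}.$$
*For $Q=0$ it holds with $\kappa=0$, $H=\log 2-h(q)$ and $V=v(q)$.*

### B. Continuous Variable QKD

Let $X=1$ with probability $p\in(0,1)$ and $X=-1$ otherwise. Bob stores a thermal state of mean photon number $\bar N$, displaced by $X\alpha$ with $\alpha\ne0$.

**Corollary 4.** *Theorem 1 holds with $\kappa=0$ if $\bar N=0$ and $p=\frac12$, and with $\kappa=\frac12$ otherwise. It also holds with $\kappa=\frac12$ for the binary-Gaussian distribution of [1].*

## III. Notation and Definitions

For each value of $Y$ we restrict the Hilbert space to the support of $\sigma$, so that $\sigma$ is injective. For $x\in\mathcal X^n$ put $A_x=\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$, and let $\sigma_n=\sum_xA_x$.

We write $\operatorname{Tr}=\mathbb E\operatorname{tr}$, with the expectation over $Y^n$, and $\|Z\|_p=(\operatorname{Tr}|Z|^p)^{1/p}$. Operator inequalities, ranks, eigenvalues and the operator norm $\|\cdot\|$ refer to a fixed value of $Y^n$. Spectral projectors are written $\{Z>s\}$, and similarly for other intervals. The operators used for Theorem 1 come from Borel functional calculus, so they are measurable in $Y^n$. The symbols $c,C$ denote positive constants that depend only on the single-copy source and may change from line to line.

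We use the Nussbaum–Szkoła distribution [13]. Let $e$ run over an eigenbasis of $\rho_x$ with eigenvalues $\lambda$, and $f$ over an eigenbasis of $\sigma$ with eigenvalues $\mu$. Given $Y$, draw $(x,e,f)$ with probability $\lambda|\langle e|f\rangle|^2$ and put $\iota=\log(\mu/\lambda)$. We define $H=\mathbb E\,\iota$ and $V=\operatorname{Var}\iota$.

Clearly $\mathbb E\exp(\iota)\le|\mathcal X|$. Also $\mathbb E\exp(-\iota)\le1$, because $\lambda|e\rangle\langle e|\le\sigma$ gives $\lambda\langle e|\sigma^{-1}|e\rangle\le1$. So all moments of $\iota$ are finite, and $V>0$ implies $H>0$ by Jensen's inequality.

The corresponding variable $\iota_n$ for $(A_x,\sigma_n)$ is a sum of $n$ independent copies of $\iota$. For $V>0$ put $\Phi_n(\gamma)=\Phi\big((\gamma-nH)/\sqrt{nV}\big)$. The Berry–Esseen theorem gives, uniformly in $\gamma$,
$$\big|\Pr[\iota_n\le\gamma]-\Phi_n(\gamma)\big|\le\frac C{\sqrt n},\qquad \mathbb E\,e^{-|\iota_n-\gamma|/2}\le\frac C{\sqrt n}. \tag{2}$$
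The second bound follows from the first by summing over unit intervals.

We need four further tools.

*Union bound.* For projectors $P_1,\dots,P_m$ and $Z=P_m\cdots P_1$, Gao [14] proved
$$1-Z^\dagger Z\le4\sum_i(1-P_i). \tag{3}$$

*Splitting.* If $Z_x=\sum_\alpha Z_{x,\alpha}$ and the weights $p_\alpha>0$ sum to one, then
$$\Big\|\sum_xZ_xZ_x^\dagger\Big\|_2^2\le\sum_\alpha p_\alpha^{-3}\Big\|\sum_xZ_{x,\alpha}Z_{x,\alpha}^\dagger\Big\|_2^2 . \tag{4}$$
Indeed, $Z_xZ_x^\dagger\le\sum_\alpha p_\alpha^{-1}Z_{x,\alpha}Z_{x,\alpha}^\dagger$ by Cauchy–Schwarz, and $\|\cdot\|_2^2$ is convex and monotone on positive operators.

*Interpolation.* The norms $\|\sigma^{1/2p}T\sigma^{1/2p}\|_p$ are log-convex in $1/p$ [15]. In particular,
$$\operatorname{tr}|\sigma^{1/6}T\sigma^{1/6}|^3\le\|T\|\operatorname{tr}|\sigma^{1/4}T\sigma^{1/4}|^2 . \tag{5}$$
In infinite dimension, apply this to the compressions onto $\{\sigma>\delta\}$ and let $\delta\to0$.

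*A kernel.* Given $\theta_0>0$, let $\chi(u)=2\big(\sin(au)/(au)\big)^4$ with $a=\min\{\theta_0/4,1/2\}$. Then
$$\chi\ge1\text{ on }[-1,1],\qquad0\le\chi(u)\le C(1+|u|)^{-4},\qquad\chi(u)=\int_{-\theta_0}^{\theta_0}\hat\chi(\theta)e^{\mathrm i\theta u}d\theta, \tag{6}$$
with $\hat\chi$ bounded.

## IV. Proofs

### A. One-Shot Converse Bound for General Codes

The first bound below is the usual meta-converse. The second is the harmonic-mean bound of Cheng and Liu [6].

**Proposition 5.** *Let $\tau\ge0$ with $\operatorname{Tr}\tau<\infty$. Any protocol with $M$ syndromes, with or without either form of assistance in Theorem 1, succeeds with probability at most*
$$\sum_x\operatorname{Tr}(A_x-\tau)_++M\operatorname{Tr}\tau . \tag{7}$$
*If $e,f$ run over eigenbases of $A_x,\tau$ with eigenvalues $\lambda,t$, then*
$$\operatorname{tr}(A_x-\tau)_+\le\sum_{e,f:\,\lambda>0}\frac{\lambda^2}{\lambda+t}|\langle e|f\rangle|^2 . \tag{8}$$

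*Proof.* Let $T_x$ be the effect on Bob's side information that gives the probability of output $x$ when Alice holds $x$. We claim that $\sum_xT_x\le M$.

With shared entanglement, Alice's message $m$ leaves Bob's share in a subnormalized state $\omega_{x,m}\le\omega$, where $\omega$ is its marginal. Replacing $\omega_{x,m}$ by $\omega$ can only increase $T_x$. After this replacement, the terms for each fixed $m$ sum over $x$ to the identity. This includes unassisted protocols.

With feedback, each fixed sequence $m\in\mathcal M$ of Alice's messages defines a measurement $\{\Lambda_{b,x|m}\}_{b,x}$ that produces Bob's messages $b$ and his output. Then $T_x\le\sum_{m,b}\Lambda_{b,x|m}$, which again proves the claim.

The success probability equals $\sum_x\operatorname{Tr}(A_x-\tau)T_x+\operatorname{Tr}\tau\sum_xT_x$, so (7) follows. For (8), let $\Pi=\{A_x-\tau>0\}$. Then
$$\operatorname{tr}A_x-\operatorname{tr}(A_x-\tau)_+=\sum_{e,f}\Big(\lambda|\langle e|(1-\Pi)|f\rangle|^2+t|\langle e|\Pi|f\rangle|^2\Big)\ge\sum_{e,f:\,\lambda>0}\frac{\lambda t}{\lambda+t}|\langle e|f\rangle|^2 .\qquad\blacksquare$$

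### B. One-Shot Achievability Bound

We use sequential decoding (see [14], [16]). Each candidate is split into spectral layers, and the layers of all candidates are tested in order of decreasing weight. This ordering plays the part of maximum-likelihood decoding in [3], [11].

Fix $\tau\ge0$ with $\operatorname{Tr}\tau<\infty$. For $j\in\mathbb Z$ define
$$D_x=(A_x-\tau)_+,\qquad\Pi_x=\{D_x>0\},\qquad\Pi_{x,j}=\{2^j<D_x\le2^{j+1}\},$$
$$\Psi=\sum_x\operatorname{Tr}D_x,\qquad w=\sum_x\operatorname{Tr}\tau\Pi_x .$$

**Proposition 6.** *Let $P_{x,j}$ be projectors that vanish whenever $\Pi_{x,j}$ does, and put*
$$\eta_1=\sum_{x,j}2^j\|P_{x,j}-\Pi_{x,j}\|_2^2,\qquad\eta_2=\sum_{x,j}\operatorname{Tr}\tau P_{x,j},\qquad\eta_3=\sum_j2^j\Big\|\sum_xP_{x,j}\Big\|_2^2 .$$
*Some unassisted one-way protocol with $M$ syndromes succeeds with probability at least*
$$\Psi-2w-68\eta_1-4\eta_2-55\,\eta_3/M .$$

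*Proof.* Assign independent uniform syndromes to the strings $x$. Bob measures the projectors $P_{x,j}$ of all strings with the received syndrome, in order of decreasing $j$ and with ties in a fixed order. He outputs the string of the first test that accepts. The order has a first element because $\Pi_{x,j}=0$ for $j\ge0$.

Let $\Lambda_x$ be the effect for accepting $x$, given its syndrome. By (3),
$$\sum_x\Lambda_x\le4\sum_{x,j}P_{x,j},\qquad1-\Lambda_x\le4(1-P_{x,j})+4\sum_{(x',j')\text{ before }(x,j)}P_{x',j'}\quad\text{for each }j.$$

Put $\Pi_x^\perp=1-\Pi_x$. Since $A_x-\tau=D_x+\Pi_x^\perp(A_x-\tau)\Pi_x^\perp$ and $\Pi_x^\perp\tau\Pi_x^\perp\le2\tau+2\Pi_x\tau\Pi_x$, we have
$$A_x\ge D_x-\tau-2\Pi_x\tau\Pi_x .$$
The success probability $\sum_x\operatorname{Tr}A_x\Lambda_x$ is therefore at least
$$\Psi-4\eta_2-2w-\sum_x\operatorname{Tr}D_x(1-\Lambda_x).$$

From $D_x\le\sum_j2^{j+1}\Pi_{x,j}$ and the triangle inequality for $\|(1-\Lambda_x)^{1/2}\,\cdot\,\|_2$, the last sum is at most
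$$4\eta_1+4\sum_{x,j}2^j\operatorname{Tr}P_{x,j}(1-\Lambda_x)\le4\eta_1+16\sum_{x,j}2^j\sum_{(x',j')\text{ before }(x,j)}\|P_{x,j}P_{x',j'}\|_2^2 .$$

For $x'=x$ we have $j'>j$ and
$$P_{x,j}P_{x,j'}=(P_{x,j}-\Pi_{x,j})\Pi_{x,j'}+P_{x,j}(P_{x,j'}-\Pi_{x,j'}).$$
The $\Pi_{x,j'}$ are mutually orthogonal and $\sum_{j<j'}2^j=2^{j'}$. So these terms contribute at most $4\eta_1$ to the double sum.

A string $x'\ne x$ has the same syndrome as $x$ with probability $1/M$. With $Z_j=\sum_xP_{x,j}$, the expected contribution of such strings is at most
$$\frac1M\sum_{j\le j'}2^j\|Z_j\|_2\|Z_{j'}\|_2\le\frac{\eta_3}M\sum_{k\ge0}2^{-k/2}.$$
Finally $16\sum_k2^{-k/2}<55$, and some assignment of syndromes is at least as good as the average. $\blacksquare$

### C. Proof of Theorem 2

Here $n=1$, and all constants are universal. The proof of Proposition 5 shows that $p^*(M)\le S(M)$. The program defining $S$ is strictly feasible, so semidefinite duality gives
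$$S(m)=\min_{\tau\ge0}\Big[\sum_x\operatorname{tr}(A_x-\tau)_++m\operatorname{tr}\tau\Big].$$
Let $\tau$ be optimal for $m=M$. For $k\ge0$, let $T^k_x$ attain $S(2^{-k}M)$, and put $\delta_k=S(M)-S(2^{-k}M)$.

Using the same $\tau$ at $m=M/2$ gives $M\operatorname{tr}\tau\le2\delta_1$. Since $D_x\ge A_x-\tau$,
$$\sum_x\operatorname{tr}D_x(1-T_x^k)\le\Psi+M\operatorname{tr}\tau-S(2^{-k}M)=\delta_k .$$
For $k=0$ this forces $T_x^0\Pi_x=\Pi_x$. Hence $\Pi_x\le T^0_x$ and $w\le M\operatorname{tr}\tau\le2\delta_1$.

Apply Proposition 6 with $P_{x,j}=\Pi_{x,j}$, so that $\eta_1=0$ and $\eta_2=w$. To bound $\eta_3$, put $\Delta_x^k=T_x^k-T_x^{k+1}$. Since $T_x^k\to0$, we have $\Pi_{x,j}=\sum_{k\ge0}\Delta_x^k\Pi_{x,j}$.

The operator $(\Delta_x^k)^2$ is at most $2T_x^k+2T_x^{k+1}$, and also at most $2(1-T_x^k)+2(1-T_x^{k+1})$. So $Z_{j,k}=\sum_x\Delta_x^k\Pi_{x,j}\Delta_x^k$ satisfies
$$\|Z_{j,k}\|\le3\cdot2^{-k}M,\qquad\sum_j2^j\operatorname{tr}Z_{j,k}\le\sum_x\operatorname{tr}D_x(\Delta_x^k)^2\le4\delta_{k+1}.$$
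Now (4) with $p_k\propto2^{-k/6}$ gives $\eta_3\le CM\sum_{k\ge1}2^{-k/2}\delta_k$. Together with $\Psi\ge S(M)-2\delta_1$, this proves the first claim.

The integral in the second claim equals $\sum_{M\ge1}[S(M)-p^*(M)]\log(1+1/M)$. By the first claim and the monotonicity of $S$, this is at most
$$C_1\sum_{k\ge1}2^{-k/2}\int_0^\infty\big[S(t)-S(2^{-k-1}t)\big]\frac{dt}t=C_1\sum_{k\ge1}2^{-k/2}(k+1)\log2,$$
because $S$ increases from $0$ to $1$. $\blacksquare$

### D. Estimates for Memoryless Sources

In this subsection $V>0$ and $\tau=e^{-\gamma}\sigma_n$. All bounds are uniform in $\gamma\in\mathbb R$. We say that the source is *commuting* if almost surely every $\rho_x$ commutes with $\sigma$. For $s>0$ define
$$R_x(s)=A_x^{1/2}\frac s{s+\tau}A_x^{1/2},\qquad W_x(s)=sR_x'(s)=A_x^{1/2}\frac{s\tau}{(s+\tau)^2}A_x^{1/2}.$$
Then $R_x$ increases with $s$, and $W_x(s)\le R_x(s)\le A_x$. Let $m_x(s)$ be the number of eigenvalues of $A_x$ above $s$.

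The first lemma combines Fourier smoothing with the argument behind Landau's inequality between a function and its derivatives.

**Lemma 7.** *If the source is not commuting, there are $\Omega_x\ge0$ with $\sum_x\operatorname{Tr}\Omega_x\le C/n$ such that, for all vectors $\xi$ and all $s>0$,*
$$\langle\xi|W_x(s)|\xi\rangle\le C\sqrt{\langle\xi|R_x(s)|\xi\rangle\,\langle\xi|\Omega_x|\xi\rangle}.$$

*Proof.* The Fuchs–van de Graaf inequality [17] gives
$$\sum_x\|\rho_x^{1/2}\sigma^{\mathrm i\theta}\rho_x^{1/2}\|_1\le1-\frac18\,\mathbb E\sum_x\big(\operatorname{tr}|\rho_x-\sigma^{\mathrm i\theta}\rho_x\sigma^{-\mathrm i\theta}|\big)^2 .$$
With positive probability, some $\rho_x$ has a nonzero matrix element between eigenvectors $f,f'$ of $\sigma$ with $\mu\ne\mu'$. The trace norm on the right is then at least $|\langle f|\rho_x|f'\rangle|\,|1-(\mu/\mu')^{\mathrm i\theta}|$. By Fatou's lemma, the left side is at most $e^{-c\theta^2}$ on some interval $|\theta|\le\theta_0$.

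Put $Z_x(\theta)=A_x^{1/2}\tau^{\mathrm i\theta}A_x^{1/2}$ and
$$\Omega_x=\int_{-\theta_0}^{\theta_0}|\theta|\,|Z_x(\theta)|\,d\theta .$$
The trace norm is multiplicative, so $\sum_x\operatorname{Tr}\Omega_x\le\int|\theta|e^{-cn\theta^2}d\theta\le C/n$.

Fix $\xi$ and $s$. Write $u_0=\log s$, $b=\langle\xi|R_x(s)|\xi\rangle$ and $\omega=\langle\xi|\Omega_x|\xi\rangle$. Let $\nu$ be the spectral measure of $\log\tau$ in the vector $A_x^{1/2}\xi$, and let $g=\chi*\nu$.

Since $Z_x(\theta)^\dagger=Z_x(-\theta)$, we have $2|\langle\xi|Z_x(\theta)|\xi\rangle|\le\langle\xi|\big(|Z_x(\theta)|+|Z_x(-\theta)|\big)|\xi\rangle$. By (6), therefore, $|g'|\le C\omega$ and
$$\nu([u,u+1])\le g(u)\le g(u_0)+C\omega|u-u_0| .$$
It follows that
$$\langle\xi|W_x(s)|\xi\rangle\le\int e^{-|u-u_0|}d\nu(u)\le C\big(g(u_0)+\omega\big).$$

For $\ell\ge1$, compare $g(u_0)$ with the average of $g$ over $[u_0-2\ell,u_0-\ell]$. They differ by at most $C\ell\omega$. The part of $\nu$ on $(-\infty,u_0]$ has mass at most $2b$, so it contributes at most $Cb/\ell$ to the average. The rest contributes at most
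$$C\sum_{k\ge0}(\ell+k)^{-4}\big(g(u_0)+\omega k\big)\le C\ell^{-3}g(u_0)+C\omega .$$
For $\ell$ above a constant $\ell_0$, the term $C\ell^{-3}g(u_0)$ can be absorbed, and we obtain
$$\langle\xi|W_x(s)|\xi\rangle\le C(b/\ell+\ell\omega).$$
For $0<\ell<\ell_0$ the same bound follows from $W_x\le R_x$. Minimizing over $\ell$ completes the proof. $\blacksquare$

We use Lemma 7 in the following form. Let $\omega_{x,1}\ge\omega_{x,2}\ge\dots$ be the eigenvalues of $\Omega_x$. Then
$$\|Z\|\le2,\quad\operatorname{rank}Z\le m,\quad\|R_x(s)^{1/2}Z\|^2\le b\quad\Longrightarrow\quad\operatorname{tr}Z^\dagger W_x(s)Z\le C\sqrt b\sum_{i\le m}\sqrt{\omega_{x,i}} . \tag{R}$$
To see this, choose an orthonormal basis $z_i$ of $(\ker Z)^\perp$ that diagonalizes $Z^\dagger\Omega_xZ$. The $i$-th largest eigenvalue is at most $4\omega_{x,i}$. Apply the lemma to each $Zz_i$ and sum.

Put $\zeta_x(s)=\sqrt s\sum_{i\le m_x(s)}\sqrt{\omega_{x,i}}$, and let $\lambda_{x,i}$ be the decreasing eigenvalues of $A_x$. Both $\int_0^\infty\zeta_x(s)\,ds/s$ and $\sum_j\zeta_x(2^j)$ are at most $4\sum_i\sqrt{\lambda_{x,i}\omega_{x,i}}$. By Cauchy–Schwarz,
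$$\mathbb E\sum_x\int_0^\infty\zeta_x(s)\frac{ds}s\le\frac C{\sqrt n},\qquad\mathbb E\sum_{x,j}\zeta_x(2^j)\le\frac C{\sqrt n}. \tag{Z}$$

In finite dimension, the next lemma is a form of the third-order testing theorem of [6], [7]. We prove it in the generality needed here.

**Lemma 8.** *We have $|\Psi-\Phi_n(\gamma)|\le C/\sqrt n$ and $w\le C/\sqrt n$.*

*Proof.* By (8) and (2),
$$\Psi\le\bar\Psi:=\mathbb E\,\frac1{1+e^{\iota_n-\gamma}},\qquad|\bar\Psi-\Phi_n(\gamma)|\le\frac C{\sqrt n}. \tag{9}$$
For a commuting source, $\Psi=\mathbb E(1-e^{\iota_n-\gamma})_+$, and (2) gives the matching lower bound.

Otherwise fix $x$ and $Y^n$, drop the index $x$, and put
$$E_1=\{A>s\},\qquad E_2=\{R(s)>s\}.$$
The operators $A-\tau-s$ and $(s+\tau)^{-1/2}A(s+\tau)^{-1/2}-1$ are congruent. Hence $\operatorname{tr}E_2$ is the number of eigenvalues of $A-\tau$ above $s$ (the Birman–Schwinger principle), and $\operatorname{tr}D=\int_0^\infty\operatorname{tr}E_2\,ds$.

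The continuous function $s\mapsto\operatorname{tr}(R(s)-s)_+$ vanishes for large $s$. It tends to zero as $s\to0$, because $\tau$ is injective. Away from the positive eigenvalues of $A-\tau$, which are isolated, its derivative is $\operatorname{tr}E_2(R'(s)-1)$. Therefore
$$\operatorname{tr}D=\int_0^\infty\operatorname{tr}E_2W(s)\,\frac{ds}s .$$
On the other hand,
$$\int_0^\infty\operatorname{tr}E_1W(s)\,\frac{ds}s=\sum_{e:\,\lambda>0}\langle e|R(\lambda)|e\rangle,$$
and summing this over $x$ and averaging over $Y^n$ gives $\bar\Psi$.

It remains to compare the two integrands. Both $E_i$ have rank at most $m(s)$ and satisfy $\|R(s)^{1/2}(1-E_i)\|\le\sqrt s$. Write
$$E_1-E_2=E_1(1-E_2)-[E_2(1-E_1)]^\dagger .$$
The operator $Z=E_1(1-E_2)$ equals $(1-E_2)-(1-E_1)(1-E_2)$, so $\|R(s)^{1/2}Z\|\le2\sqrt s$. Let $J$ project onto the range of $Z^\dagger$. Then $Z=ZJ$, $J\le1-E_2$ and $\operatorname{rank}J\le m(s)$. By Cauchy–Schwarz and (R),
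$$|\operatorname{tr}WZ|=|\operatorname{tr}JWZ|\le(\operatorname{tr}JWJ)^{1/2}(\operatorname{tr}Z^\dagger WZ)^{1/2}\le C\zeta(s).$$
The same holds with $E_1$ and $E_2$ exchanged. Now (Z) gives $\bar\Psi-\Psi\le C/\sqrt n$.

Finally, replacing $\gamma$ by $\gamma+\log2$ halves $\tau$. This increases $\Psi$ by at least $w/2$, because $\operatorname{tr}(A_x-\tau/2)_+\ge\operatorname{tr}(A_x-\tau/2)\Pi_x$. By the first claim, the increase is at most $C/\sqrt n$. $\blacksquare$

Nonsingularity enters only through the following lemma. For $b\in\mathbb Z$ put
$$F_b=\{2^{b-1}<\tau\le2^b\},\qquad\Gamma_b=\sum_xA_x\{2^b<A_x\le2^{b+1}\}.$$

**Lemma 9.** *If the source is nonsingular, then for every $a\in\mathbb Z$,*
$$\sum_b4^{-b}\|F_b\Gamma_{b+a}F_b\|_3^3\le Ce^{2\gamma}n^{-3/2}.$$

*Proof.* For each $\lambda>0$ occurring as an eigenvalue of some $\rho_x$, define $T_\lambda\ge0$ by
$$\sigma^{1/2}T_\lambda\sigma^{1/2}=\lambda\sum_x\{\rho_x=\lambda\}.$$
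These operators sum to the identity. Hence $T(\theta)=\sum_\lambda\lambda^{\mathrm i\theta}T_\lambda$ has norm at most one.

Given $Y$, draw $(\lambda,\lambda')$ from the symmetric probability distribution $\operatorname{tr}\sigma^{1/2}T_\lambda\sigma^{1/2}T_{\lambda'}$. By (5),
$$\|\sigma^{1/6}T(\theta)\sigma^{1/6}\|_3^3\le\mathbb E\cos\big(\theta\log(\lambda/\lambda')\big). \tag{10}$$

Suppose that $\lambda=\lambda'$ almost surely. Then $T_\lambda\sigma^{1/2}T_{\lambda'}=0$ whenever $\lambda\ne\lambda'$. Summing over $\lambda$ gives $\sigma^{1/2}T_{\lambda'}=T_{\lambda'}\sigma^{1/2}T_{\lambda'}$. The right side is Hermitian, so $T_{\lambda'}$ commutes with $\sigma$. The operators $\sigma^{1/2}T_\lambda\sigma^{1/2}$ then have mutually orthogonal supports, which means that the source is singular.

Thus $\lambda\ne\lambda'$ with positive probability. By Fatou's lemma, (10) is at most $e^{-3c\theta^2}$ on some interval $|\theta|\le\theta_0$. The $n$-fold tensor product $\Xi(\theta)$ of the operators $\sigma^{1/6}T(\theta)\sigma^{1/6}$ therefore satisfies
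$$\|\Xi(\theta)\|_3\le e^{-cn\theta^2},\qquad\sum_xA_x^{1+\mathrm i\theta}=\sigma_n^{1/3}\,\Xi(\theta)\,\sigma_n^{1/3}.$$

By (6),
$$\Gamma_{b+a}\le\sum_xA_x\,\chi\big(\log A_x-(b+a)\log2\big)=\sigma_n^{1/3}\,\Xi_b\,\sigma_n^{1/3},\qquad\Xi_b:=\int_{-\theta_0}^{\theta_0}\hat\chi(\theta)2^{-\mathrm i\theta(b+a)}\Xi(\theta)\,d\theta .$$
Since $F_b\sigma_n\le e^\gamma2^b$, we get $4^{-b}\|F_b\Gamma_{b+a}F_b\|_3^3\le e^{2\gamma}\|F_b\Xi_bF_b\|_3^3$. Minkowski's inequality and the contractivity of pinching give
$$\Big(\sum_b\|F_b\Xi_bF_b\|_3^3\Big)^{1/3}\le C\int_{-\theta_0}^{\theta_0}\Big(\sum_b\|F_b\Xi(\theta)F_b\|_3^3\Big)^{1/3}d\theta\le C\int_{-\theta_0}^{\theta_0}\|\Xi(\theta)\|_3\,d\theta\le\frac C{\sqrt n}.\qquad\blacksquare$$

### E. Proof of Theorem 1

**Zero variance.** If $V=0$, each eigenvector of $A_x$ with eigenvalue $\lambda>0$ is an eigenvector of $\sigma_n$ with eigenvalue $e^{nH}\lambda$. So $A_x=e^{-nH}\sigma_nJ_x$, where the support projectors $J_x$ commute with $\sigma_n$ and sum to $e^{nH}$. In particular, the source is singular.

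Taking $\tau=e^{-nH}\sigma_n$ in (7) gives $M\ge(1-\varepsilon)e^{nH}$. Conversely, random syndromes and sequential measurement of the $J_x$ give error at most $4e^{nH}/M$, by (3). Thus $\log M^*=nH+O(1)$. From now on $V>0$.

**Converse.** Take $\tau=e^{-\gamma}\sigma_n$ with $\gamma=\log M+\frac12\log n$. By (7) and (9), every protocol with error at most $\varepsilon$ satisfies
$$1-\varepsilon\le\Phi_n\big(\log M+\tfrac12\log n\big)+C/\sqrt n .$$

For a singular source we choose $\tau$ differently. The form (1) passes to tensor products, so $A_x=KJ_x$ and $\sigma_n=KN$, where $N=\sum_xJ_x$ commutes with $K$. Put
$$\tau=K\phi(N/M),\qquad\phi(u)=\min\{u^{1/2},u^{3/2}\}.$$
Use a joint eigenbasis $f$ of $K$ and $N$. If $A_xe=\lambda e$ with $\lambda>0$ and $\langle e|f\rangle\ne0$, then $Kf=\lambda f$. Hence $\exp(\iota_n)$ is the eigenvalue of $N$ on $f$. This gives
$$M\operatorname{Tr}\tau=\mathbb E\,e^{-|\iota_n-\log M|/2}$$
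and, by (8),
$$\sum_x\operatorname{Tr}(A_x-\tau)_+\le\mathbb E\frac1{1+\phi(e^{\iota_n}/M)}\le\Pr[\iota_n\le\log M]+\mathbb E\,e^{-|\iota_n-\log M|/2}.$$

By (7) and (2), in both cases $1-\varepsilon\le\Phi_n(\log M+\kappa\log n)+C/\sqrt n$. Since $\Phi^{-1}$ is Lipschitz near $1-\varepsilon$, the lower bound follows. By Proposition 5 it also covers assisted protocols.

**Achievability.** Let $\tau=e^{-\gamma}\sigma_n$. We construct projectors for Proposition 6 with
$$\eta_1+\eta_2\le C/\sqrt n,\qquad\eta_3\le Ce^\gamma n^{-1/2-\kappa}. \tag{11}$$

*Step 1: the projectors.* Fix $x$ and $j$. Put $s=2^j$, $\Pi=\Pi_{x,j}$ and $F=\{\tau\le s\}$, and drop the remaining indices. Let $D^{-1}$ denote the inverse of $D$ on the range of $\Pi$, extended by zero. Let $G\le\Pi$ be the spectral projector, within this range, on which $D^{-1}\tau D^{-1}\le1/s$. Define
$$L=AD^{-1}G=G+\tau D^{-1}G,\qquad P_{x,j}=\{FLL^\dagger F\ge\tfrac14\}\le4FLL^\dagger F .$$

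Each of $\|\Pi-G\|_2^2$, $\|(1-F)G\|_2^2$ and $\|F\tau D^{-1}G\|_2^2$ is at most $s^{-1}\operatorname{Tr}\tau\Pi$. This follows from the definition of $G$ together with $1-F\le\tau/s$, $F\tau^2\le s\tau$ and $D^{-2}\le s^{-2}\Pi$. Thus
$$\|FL-\Pi\|_2^2\le9s^{-1}\operatorname{Tr}\tau\Pi,\qquad\|\tau^{1/2}FL\|_2^2\le4\operatorname{Tr}\tau\Pi .$$
The second bound gives $\eta_2\le16w$.

The operator $FL$ has rank at most $\operatorname{rank}\Pi$. Let $t_i$, for $i\le\operatorname{rank}\Pi$, be its singular values. Mirsky's inequality [18] gives $\sum_i(1-t_i)^2\le\operatorname{tr}|FL-\Pi|^2$. Since $t_i<\frac12$ implies $t_i^2\le(1-t_i)^2$, we obtain $\|(1-P_{x,j})FL\|_2\le\|FL-\Pi\|_2$. As $\operatorname{rank}P_{x,j}\le\operatorname{rank}\Pi$,
$$\|P_{x,j}-\Pi\|_2^2\le2\|(1-P_{x,j})\Pi\|_2^2\le8\|FL-\Pi\|_2^2 .$$
Hence $\eta_1\le72w$, and Lemma 8 gives the first part of (11).

*Step 2: a decomposition.* Write $L=s^{-1/2}A^{1/2}U$ with $U=\sqrt s\,A^{1/2}D^{-1}G$. Then
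$$\|U\|^2\le2,\qquad\operatorname{rank}U\le m(s),\qquad\|R(s)^{1/2}U\|\le2\sqrt s .$$
The first bound holds because $U^\dagger U=sGD^{-1}(D+\tau)D^{-1}G$. The second holds because $A\ge A-\tau$. For the third, the norm equals $\sqrt s\,\|(s/(s+\tau))^{1/2}L\|$, and each of the two terms of $L$ contributes at most one.

For $l\ge0$, let $N_l$ project onto the kernel of $\{A>2^ls\}U$. These projectors increase with $l$, eventually equal the identity, and satisfy $\operatorname{rank}(1-N_l)\le m(2^ls)$. Define
$$U^{(l)}=\begin{cases}\{2^ls<A\le2^{l+1}s\}\,U,&l<0,\\ \{A>s\}\,U\,(N_{l+1}-N_l),&l\ge0.\end{cases}$$
Then $U=\sum_lU^{(l)}$ and $\|U^{(l)}\|^2\le2$. The range of $U^{(l)}$ lies in that of $\{2^{-|l|}s<A\le2^{|l|+1}s\}$. Using $R(s)\le A$, we also have
$$\begin{aligned}l<0:&\quad\operatorname{rank}U^{(l)}\le m(s),&&\|R(s)^{1/2}U^{(l)}\|^2\le2^{l+2}s,\\ l\ge0:&\quad\operatorname{rank}U^{(l)}\le m(2^ls),&&\|R(s)^{1/2}U^{(l)}\|^2\le16s.\end{aligned} \tag{12}$$
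For the last bound, write $\{A>s\}U=U-\{A\le s\}U$.

Restoring the indices, put
$$Z_{j,k,l}=\sum_xF_{j-k}A_x^{1/2}U^{(l)}_{x,j}U^{(l)\dagger}_{x,j}A_x^{1/2}F_{j-k},\qquad k\ge0,\ l\in\mathbb Z .$$
Since $F=\sum_{k\ge0}F_{j-k}$, inequality (4) with weights proportional to $2^{-(k+|l|)/20}$ gives
$$\eta_3\le C\sum_{k,l}2^{3(k+|l|)/20}\sum_j2^{-j}\|Z_{j,k,l}\|_2^2 . \tag{13}$$

*Step 3: the traces.* We claim that
$$\sum_j\operatorname{Tr}Z_{j,k,l}\le C\,2^{-|l|/2}n^{-1/2}. \tag{14}$$

Suppose first that the source is not commuting. We have $A_x^{1/2}F_{j-k}A_x^{1/2}\le\frac92W_x(2^{j-k})$ and $R_x(2^{j-k})\le R_x(2^j)$. By (R) and (12), the $x$-th term of $\operatorname{tr}Z_{j,k,l}$ is at most $C2^{l/2}\zeta_x(2^j)$ for $l<0$, and at most $C2^{-l/2}\zeta_x(2^{j+l})$ for $l\ge0$. Now (Z) gives (14).

If the source is commuting, then $\tau\le4s$ and $s<A\le6s$ on the range of $G$. Only $l=0,1,2$ occur, and $U^{(l)}U^{(l)\dagger}\le2\{s<A\le8s\}$. The left side of (14) is therefore at most
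$$2\Pr\big[2^{-k-4}<e^{\iota_n-\gamma}<2^{-k}\big],$$
which is at most $C/\sqrt n$ by (2).

*Step 4: the squares.* For every source, $Z_{j,k,l}\le2F_{j-k}\sigma_n\le2e^\gamma2^{j-k}$. With (14) this gives
$$\sum_j2^{-j}\|Z_{j,k,l}\|_2^2\le C\,2^{-k-|l|/2}e^\gamma n^{-1/2}.$$

For a nonsingular source we use instead $Z_{j,k,l}\le2\sum_{|a|\le|l|}F_{j-k}\Gamma_{j+a}F_{j-k}$. Lemma 9 yields
$$\sum_j4^{-j}\|Z_{j,k,l}\|_3^3\le C(1+|l|)^34^{-k}e^{2\gamma}n^{-3/2}.$$
By Cauchy–Schwarz and (14),
$$\sum_j2^{-j}\|Z_{j,k,l}\|_2^2\le\Big(\sum_j\operatorname{Tr}Z_{j,k,l}\Big)^{1/2}\Big(\sum_j4^{-j}\|Z_{j,k,l}\|_3^3\Big)^{1/2}\le C\,2^{-(k+|l|)/5}e^\gamma n^{-1}.$$
In both cases the series (13) converges and gives the second part of (11).

*Step 5: the syndrome length.* Take $M=\lceil e^\gamma n^{-\kappa}\rceil$. Proposition 6, Lemma 8 and (11) give a protocol with success probability at least $\Phi_n(\gamma)-C/\sqrt n$. For large $n$ this equals $1-\varepsilon$ at
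$$\gamma=nH+\sqrt{nV}\,\Phi^{-1}\big(1-\varepsilon+C/\sqrt n\big)=nH+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)+O(1).$$
Since $H>0$, we have $\log M=\gamma-\kappa\log n+o(1)$. This proves Theorem 1. $\blacksquare$

### F. Proof of Corollaries 3 and 4

If two operators $\rho_x$ of the form (1) are injective, they are equal. Hence the sources with $Q>0$, the sources with $\bar N>0$, and the binary-Gaussian distribution are nonsingular. A source of two pure states is singular exactly when the states are orthogonal or equiprobable. Coherent states are never orthogonal. This determines $\kappa$ in all cases.

In Corollary 3, $\rho_x$ has eigenvalues $(1-Q)/2$ and $Q/2$, while $\sigma$ has eigenvalues $q$ and $1-q$. This gives $H$. Choose the eigenvector $f_0$ of $\sigma$ with eigenvalue $q$ so that $|\langle f_0|\psi_x\rangle|^2=(1+r)/2$ for both $x$. Let $I$ and $I'$ be the indicators of $e=\psi_x$ and $f=f_0$. For $Q>0$,
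$$\iota=\text{const}+I'\log\tfrac q{1-q}-I\log\tfrac{1-Q}Q .$$
The formula for $V$ follows from $\operatorname{Var}I=Q(1-Q)$, $\operatorname{Var}I'=q(1-q)$ and $\operatorname{Cov}(I,I')=rQ(1-Q)$. For $Q=0$, $\lambda$ is constant and $V=v(q)$. $\blacksquare$

## V. Conclusion

For memoryless sources with a finite key alphabet and a fixed error probability, we have determined the minimal syndrome length up to a bounded term, with classical and quantum side information of any separable dimension. A single algebraic condition decides whether the term $-\frac12\log n$ is present. Shared entanglement, or classical feedback, saves at most a bounded number of bits. For arbitrary finite-dimensional sources, the meta-converse is accurate to a universal constant on average over the error probability.

The remainder in Theorem 1 depends on the source and on $\varepsilon$, and we have not identified it, even for the binary-binary distribution. Our decoder uses collective measurements and is not efficient. It remains open how closely efficient decoders can approach these limits.
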